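# Policy Optimization for Estimation with Nearly White Noise: Sharp Limits of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a linear system is white, gradient descent on the output prediction error recovers the Kalman gain from any stabilizing initial gain. This paper determines how much temporal correlation that guarantee withstands. We allow the noise spectrum to deviate from a constant by a relative error $\varepsilon$. For single-output systems of order at most $n$ whose nominal filter has stability margin at least $\delta$, the largest $\varepsilon$ that guarantees a unique stationary gain is of exact order $1/\log(n/\delta)$. Beyond this level, local minima can be exponentially bad: the worst ratio between a locally and a globally optimal cost is $\exp(ne^{-\Theta(1/\varepsilon)})$. With several outputs, the mean-squared error has no tolerance that depends only on the dimensions and $\delta$, whereas the log-determinant of the error covariance retains a logarithmic one.

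## I. Introduction

The output prediction error of a filter can be measured without access to the state, which makes it a natural objective for learning a filter gain. Talebi, Taghvaei and Mesbahi [1] studied this objective for a known observable system with unknown noise covariances. Using duality with policy optimization for the linear quadratic regulator [2], [3], they showed that it is gradient dominated on every sublevel set. One of their motivations is process noise that stands in for unmodelled dynamics. Such noise is rarely white, and a data-driven algorithm runs unchanged when it is not. We therefore ask: *how white must the noise be for the landscape to remain benign, and how bad can a local minimum be otherwise?*

For white noise the picture is well developed. Stochastic gradient descent is analyzed in [4], and the predictor-corrector form of the filter in [5]. Simpson and Diehl [6] prove that local minimizers are statistically consistent, sketch an extension to the likelihood criterion, and list the influence of model mismatch among the open questions. In system identification, the corresponding uniqueness theorems for correctly specified ARMA and vector moving average models go back to [7], [8].

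Less is known for correlated noise. One may enlarge the filter and learn the coloring dynamics [9]. If the filter structure is kept, the single-output problem amounts to fitting a misspecified moving average model, for which low-order examples with several local optima are known [10]. We are not aware of earlier work that determines the admissible misspecification as a function of the order, or the worst cost of a local minimum.

This paper obtains both, with matching upper and lower bounds. The main observation is that, at every stationary gain, the prediction error has a nearly flat spectrum outside a set of frequencies of measure $e^{-c/\varepsilon}$. Unless $n/\delta$ is exponentially large in $1/\varepsilon$, the filter cannot resolve so small a set, and the stationary gain is unique. When it can, we construct local minima that exploit the set.

We formulate the problem in §II and characterize stationary gains in §III. The guarantees appear in §IV, the matching examples in §V, and concluding remarks in §VI. All proofs are in the Appendix.

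## II. Background and Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),$$
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. We write $z=e^{i\theta}$ for the unit delay and $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u\,d\theta$. Sets of frequencies are measured by $d\theta/2\pi$. The letters $c,C,\varepsilon_0$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute, except in Taylor remainders.

**Assumption 1.** The pair $(A,H)$ is observable. The noise $(\xi,\omega)$ is zero-mean, stationary and *$\varepsilon$-white* for some $0\le\varepsilon<1$, meaning that its spectral density $\Omega$ satisfies
$$(1-\varepsilon)\Omega_0\preceq\Omega(\theta)\preceq(1+\varepsilon)\Omega_0,\qquad \Omega_0=\operatorname{diag}(Q,R)\succ0 .$$

*1) Constant-gain filters.* Let $A_L=A-LH$ and $\mathcal S=\{L\in\mathbb R^{n\times m}:\rho(A_L)<1\}$. This set is open and connected [1, Lemma 1], [3]. For $L\in\mathcal S$, consider the filter
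$$\hat x(t+1)=A\hat x(t)+Le(t),\qquad e(t)=y(t)-H\hat x(t).$$
The transfer function from $(\xi,\omega)$ to $e$ is
$$T_L=[\,\Psi_L,\ I-\Psi_LL\,],\qquad \Psi_L=zH(I-zA_L)^{-1},$$
and the steady-state covariance of $e$ is $\Sigma(L)=\langle T_L\Omega T_L^*\rangle$. We study
$$J(L)=\operatorname{tr}\Sigma(L),\qquad \mathcal D(L)=\log\det\Sigma(L).$$
The first is the objective of [1], and the second is the usual Gaussian likelihood criterion. Both can be estimated from output data. For $m=1$ we have $\mathcal D=\log J$, so they share their stationary points and local minima. A local minimum is *nondegenerate* if its Hessian is positive definite.

*2) The nominal filter.* Let $L_\circ$ be the steady-state Kalman gain for white noise with covariance $\Omega_0$, and let
$$\delta=1-\rho(A_{L_\circ})\in(0,1]$$
be its stability margin. Since Kalman innovations are white, $T_{L_\circ}\Omega_0T_{L_\circ}^*$ equals a constant matrix $\Sigma_\circ\succ0$.

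## III. Spectral Characterization of Stationary Gains

The resolvent identity $(I+\Psi_L\Delta)\Psi_{L+\Delta}=\Psi_L$ gives
$$T_{L+\Delta}=(I+\Psi_L\Delta)^{-1}T_L,\qquad (I+\Psi_L\Delta)^{-1}=I-\Psi_{L+\Delta}\Delta. \tag{1}$$
Fix $L\in\mathcal S$ and write $\Sigma=\Sigma(L)$. The normalized error spectra under the true and the nominal noise are
$$W=\Sigma^{-1/2}T_L\Omega T_L^*\Sigma^{-1/2},\qquad W_0=\Sigma^{-1/2}T_L\Omega_0T_L^*\Sigma^{-1/2}.$$
Thus $\langle W\rangle=I$ and $(1-\varepsilon)W_0\preceq W\preceq(1+\varepsilon)W_0$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb C^m)$ onto
$$\mathcal K=\{\Sigma^{-1/2}\Psi_Lv:\ v\in\mathbb C^n\},$$
applied to matrices column by column.

**Lemma 1.** *A gain $L$ is stationary for $\mathcal D$ if and only if $\Pi W=0$. If, in addition, $\|W-I\|_{\rm op}\le1/4$ almost everywhere, then $L$ is a nondegenerate local minimum.*

*1) The single-output case.* Let $m=1$ and $p_L(z)=\det(I-zA_L)$. By pole placement, $L\mapsto p_L$ identifies $\mathcal S$ with the real polynomials of degree at most $n$ that equal $1$ at the origin and have no zeros in the closed unit disc. Moreover, $\mathcal K=\{zv/p_L:\deg v<n\}$.

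Since $1+\Psi_L\Delta=p_{L+\Delta}/p_L$, the product $p_LT_L$ does not depend on $L$. Hence, if $\Omega=\Phi\,\Omega_0$ for an even scalar function $\Phi$, then
$$J(L)=\Big\langle\frac{\Phi f_0}{|p_L|^2}\Big\rangle,\qquad f_0=|\det(I-zA)|^2\,(\Psi_0Q\Psi_0^*+R)=\Sigma_\circ|p_{L_\circ}|^2. \tag{2}$$

The next lemma certifies local minima whose error spectrum may be far from flat. Here $zH^\infty$ denotes the bounded analytic functions on the disc that vanish at the origin.

**Lemma 2.** *Let $m=1$, and let $B$ be the Blaschke product that equals $z^n\overline{p_L}/p_L$ on the circle. Suppose that*
$$W=1+\operatorname{Re}(BE_1+B^2E_2),\qquad E_1,E_2\in zH^\infty,\quad\|E_1\|_\infty<1.$$
*Then $L$ is a nondegenerate local minimum of $J$.*

*Remark 1.* Up to a delay, $\mathcal K$ is a model space [11]. The form of $W$ in Lemma 2 is suggested by Aleksandrov's description of the measures that reproduce the norm of such a space [12], although that result is not needed here.

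## IV. Theoretical Analysis

*1) Coercivity.* This property, known for white noise [1], [5], is unaffected by color.

**Lemma 3.** *The functions $J$ and $\mathcal D$ are smooth on $\mathcal S$, and their sublevel sets are compact.*

*2) Flatness at stationary gains.* For a matrix function $u$, put $\|u\|_q=\langle\frac1m\operatorname{tr}(u^*u)^{q/2}\rangle^{1/q}$.

**Proposition 1.** *Let $q\ge2$ be a power of two with $(2q+1)\varepsilon\le1/21$. At every stationary point of $\mathcal D$,*
$$\|W_0-I\|_q\le 1/20 .$$
*Consequently, $\|W_0-I\|_{\rm op}\le1/10$ outside a set of measure at most $m2^{-q}$.*

This estimate is uniform over all systems and all stationary gains, including gains close to the boundary of $\mathcal S$.

*3) Gradient dominance and gradient descent.* The inverse $W_0^{-1}$ is a rational function whose poles are determined by the nominal filter, whatever $L$ is. This limits its variation across the exceptional set and leads to the first main result.

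**Theorem 1.** *Suppose that*
$$\varepsilon\le\frac1{100\log_2(160\,mn/\delta)}.$$
*Then $\mathcal D$ has exactly one stationary point in $\mathcal S$, and it is a nondegenerate global minimum. On every sublevel set, $\mathcal D$ is gradient dominated, and gradient descent with a sufficiently small fixed stepsize converges linearly in both value and iterate. For $m=1$, the same statements hold for $J$.*

*4) The cost of a stationary gain.* Without any condition on $n$ or $\delta$, the following bound remains.

**Theorem 2.** *Let $m=1$ and $0<\varepsilon\le\varepsilon_0$. Every stationary point $L$ of $J$ satisfies*
$$J(L)\le\exp\!\big(ne^{-c/\varepsilon}\big)\min_{\mathcal S}J .$$

*Remark 2.* For fixed $n$, the relative excess cost is smaller than every power of $\varepsilon$, uniformly over systems. The local minima constructed below therefore have an excess cost that no finite-order expansion in $\varepsilon$ detects.

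## V. Examples and Sharpness

*1) A delay line.* Let $H=e_1^\top$, and let $A$ be the shift with $HA^k=e_{k+1}^\top$ for $k<n$ and $A^n=0$. Take $Q=I/(2n)$ and $R=1/2$. Then $f_0=1$, $L_\circ=0$ and $\delta=1$.

**Theorem 3.** *Let $0<\varepsilon\le\varepsilon_0$ and $n\ge e^{C/\varepsilon}$. For the delay line, there is an $\varepsilon$-white noise with rational spectral density such that $J$ has a nondegenerate local minimum $L$ with*
$$J(L)\ge\exp\!\big(ne^{-C/\varepsilon}\big)\,J(0).$$

*Remark 3.* Take $\varepsilon=2C/\log n$. The noise then becomes uniformly white as $n\to\infty$, yet gradient descent can be trapped at a gain that is $e^{\sqrt n}$ times worse than ignoring the measurements.

*2) An undamped mass-spring system.* A small stability margin can replace a large order. Consider an oscillator sampled at a quarter of its period,
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad H=(1\ \ 0).$$

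**Proposition 2.** *For every $0<\varepsilon\le\varepsilon_0$, there are $Q,R\succ0$ with $\delta\ge e^{-C/\varepsilon}$, and an $\varepsilon$-white noise, such that $L_\circ$ is a nondegenerate local minimum of $J$ and*
$$\log\big(J(L_\circ)/\min J\big)\ge e^{-C/\varepsilon}.$$

*3) Matching bounds.* Consider all single-output systems of order at most $n$.

- Let $\varepsilon^\star(n,\delta)$ be the supremum of those $\varepsilon<1$ for which $J$ has a unique stationary point whenever the noise is $\varepsilon$-white and the nominal margin is at least $\delta$.
- Let $\Gamma(n,\varepsilon)$ be the supremum of $\log(J(L)/\min J)$ over all systems of any margin, all $\varepsilon$-white noises and all local minima $L$.

**Theorem 4.** *For $n\ge2$, $0<\delta\le1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{c}{\log(n/\delta)}\le\varepsilon^\star(n,\delta)\le\frac{C}{\log(n/\delta)},\qquad ne^{-C/\varepsilon}\le\Gamma(n,\varepsilon)\le ne^{-c/\varepsilon}.$$

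*4) Several outputs.* For $m\ge2$, the objective $\mathcal D$ in Theorem 1 cannot in general be replaced by $J$.

**Proposition 3.** *For every $0<\varepsilon<1$, there is a system with $n=m=2$, $\delta=1$ and $\varepsilon$-white noise for which $J$ has a stationary point that is not a local minimum. In particular, gradient dominance fails on a sublevel set.*

## VI. Conclusions

Global convergence of policy optimization for a single-output filter survives noise color of order $1/\log(n/\delta)$, and in the worst case no more. We also determined the worst cost of a local minimum, up to the constant in the exponent. With several outputs, the results give a reason to prefer the log-determinant objective.

The analysis concerns steady-state population costs, and its constants are not optimized. Finite-sample versions, and the system-dependent tolerance of $J$ for $m\ge2$, remain open.

## Appendix

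Throughout, $\tilde u$ is the conjugate function of $u$. The projections onto positive and nonnegative Fourier modes are $\Pi_{>0}$ and $\Pi_{\ge0}$.

### A. Proof of Lemma 1

For real $\Delta$, let $h=\Sigma^{-1/2}\Psi_L\Delta\Sigma^{1/2}$ and $\|h\|^2=\langle\operatorname{tr}hh^*\rangle$. By observability, $h\ne0$ whenever $\Delta\neq0$. By (1),
$$\Sigma^{-1/2}\Sigma(L+\Delta)\Sigma^{-1/2}=\langle(I+h)^{-1}W(I+h)^{-*}\rangle=I+M_1+M_2+O(\|\Delta\|^3), \tag{3}$$
where
$$M_1=-\langle hW+Wh^*\rangle,\qquad M_2=\langle hWh^*+h^2W+W(h^*)^2\rangle .$$

The first-order term of $\mathcal D$ is $\operatorname{tr}M_1$. It vanishes for all $\Delta$ exactly when the real matrix $\langle W\Sigma^{-1/2}\Psi_L\rangle$ is zero. Taking adjoints, this says $\Pi W=0$.

The second-order term is $\operatorname{tr}M_2-\frac12\operatorname{tr}M_1^2$. Since $\langle h\rangle=\langle h^2\rangle=0$, the bound $\|W-I\|_{\rm op}\le1/4$ gives $\operatorname{tr}M_2\ge\|h\|^2/4$ and $\|M_1\|_F\le\|h\|/2$. The second-order term is therefore at least $\|h\|^2/8$. ∎

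### B. Proof of Lemma 2

Let $E=E_1+BE_2$ and $h=zv/p_L\in\mathcal K$. Both $h$ and $B\bar h=z^{n-1}\bar v/p_L$ extend analytically to the disc, and $h(0)=E(0)=0$. Hence
$$\langle h\rangle=\langle BEh\rangle=\langle E\,B\bar h\rangle=\langle Eh\,B\bar h\rangle=0.$$
It follows that $\langle Wh\rangle=0$, so $L$ is stationary, and that $\langle W|h|^2\rangle=\|h\|^2$.

Similarly, $\langle h^2\rangle=\langle BEh^2\rangle=\langle E_2(B\bar h)^2\rangle=0$, which gives $2\operatorname{Re}\langle Wh^2\rangle=\operatorname{Re}\langle BE_1\bar h^2\rangle$. Thus $M_2\ge(1-\|E_1\|_\infty)\|h\|^2$ in (3). ∎

### C. Proof of Lemma 3

Smoothness follows from (1). We have
$$\Sigma(L)\succeq(1-\varepsilon)\Big(R+\sum_{k\ge0}HA_L^kQ(A_L^\top)^kH^\top\Big). \tag{4}$$
In particular, an upper bound on $\mathcal D$ implies one on $J$, so it suffices to treat $J$.

Let $F=(I+\Psi_{L_\circ}(L-L_\circ))^{-1}$. By (1), $F$ is analytic on the closed disc, $F(0)=I$, and $J(L)\ge(1-\varepsilon)\langle\operatorname{tr}F\Sigma_\circ F^*\rangle$. A bound on $J$ therefore bounds the Taylor coefficients of $F$, and hence those of $F^{-1}$ up to order $n$. The latter are $HA_{L_\circ}^k(L-L_\circ)$ for $0\le k<n$. By observability, $L$ is bounded.

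If $L$ is a limit of gains with bounded cost, then (4) and Fatou's lemma give $\sum_k\|HA_L^k\|_F^2<\infty$. Observability then forces $\rho(A_L)<1$. Thus the sublevel sets are also closed. ∎

### D. Proof of Proposition 1

*Step 1: the conjugate function.* We use the classical doubling argument of Cotlar [13], in the matrix form of Gohberg and Krein [14].

Let $u$ be a Hermitian matrix trigonometric polynomial and $v=u\tilde u+\tilde uu$. Analyticity of $(u+i\tilde u)^2$ gives
$$0\preceq\tilde u^2=u^2-\langle u\rangle^2+\tilde v\preceq u^2+\tilde v .$$
Let $\kappa_q$ be the norm of conjugation on Hermitian functions in $\|\cdot\|_q$. By Hölder's inequality,
$$\|\tilde u\|_{2q}^2\le\|u\|_{2q}^2+2\kappa_q\|u\|_{2q}\|\tilde u\|_{2q}.$$
Hence $\kappa_{2q}\le2\kappa_q+1$. Since $\kappa_2=1$, we obtain $\kappa_q\le q-1$ for powers of two.

The bound extends to non-Hermitian $u$ through the dilation $\left(\begin{smallmatrix}0&u\\u^*&0\end{smallmatrix}\right)$. As $\Pi_{>0}u=\frac12(u+i\tilde u-\langle u\rangle)$, the operator $\Pi_{>0}-\frac12$ has norm at most $q/2$.

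*Step 2: the projection $\Pi$.* The space $\mathcal K$ is invariant under $u\mapsto\Pi_{>0}(\bar zu)$, because $\Pi_{>0}(\bar z\Psi_Lv)=\Psi_LA_Lv$. Its orthogonal complement in $zH^2(\mathbb C^m)$ is therefore shift-invariant and has finite codimension. By the Beurling–Lax theorem [11], this complement is $\Theta zH^2(\mathbb C^m)$ for an analytic $m\times m$ function $\Theta$ that is unitary on the circle. Therefore
$$\Pi=\Pi_{>0}-\Theta\Pi_{>0}\Theta^*=(\Pi_{>0}-\tfrac12)-\Theta(\Pi_{>0}-\tfrac12)\Theta^*,$$
and $\|\Pi u\|_q\le q\|u\|_q$.

*Step 3: stationarity.* Write $T_L=[0,\ I]+\Psi_L[I,\ -L]$. Since $T_L^*$ has no positive Fourier modes, the invariance of $\mathcal K$ shows that the columns of $\Pi_{>0}W_0$ lie in $\mathcal K$. Thus
$$W_0=\langle W_0\rangle+\Pi W_0+(\Pi W_0)^*.$$
Put $u=W-W_0$. Using $\langle W\rangle=I$ and $\Pi W=0$, we obtain
$$W_0-I=-\langle u\rangle-\Pi u-(\Pi u)^* .$$
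We can write $u=W_0^{1/2}YW_0^{1/2}$ with $\|Y\|_{\rm op}\le\varepsilon$, so $\|u\|_q\le\varepsilon\|W_0\|_q$. Consequently,
$$\|W_0-I\|_q\le(2q+1)\varepsilon\|W_0\|_q\le\tfrac1{21}\big(1+\|W_0-I\|_q\big).$$
This proves the first claim. The second follows from Markov's inequality. ∎

### E. Proof of Theorem 1

Let $\ell=\log_2(160mn/\delta)>7$, and choose a power of two $q\in[\ell,2\ell)$. Then $(2q+1)\varepsilon\le1/21$.

Let $L$ be stationary. By (1), $W_0^{-1}=V^*V$, where
$$V=\Sigma_\circ^{-1/2}\big(I+\Psi_{L_\circ}(L-L_\circ)\big)\Sigma^{1/2}.$$
By Proposition 1, the singular values of $V$ lie in $[0.953,1.055]$ outside an open set of measure at most $\delta/(160n)$.

We use the rational Bernstein inequality [15]. If $u=v/\prod_{j=1}^n(1-\lambda_jz)$, where $v$ is a polynomial of degree at most $n$ and $|\lambda_j|<1$, then
$$|u'(z)|\le\|u\|_\infty\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2},\qquad|z|=1 .$$
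For constant vectors $a,b$, the function $a^*Vb$ has this form, with $\lambda_j$ the eigenvalues of $A_{L_\circ}$. Hence $\|V'\|_\infty\le(2n/\delta)\|V\|_\infty$ in operator norm.

Every frequency is within distance $\pi\delta/(160n)$ of a nonexceptional one. Over that distance, $V$ changes by at most $0.04\|V\|_\infty$. It follows that $\|V\|_\infty\le1.1$, and then that the singular values of $V$ lie in $[0.909,1.1]$ everywhere. Since $\varepsilon<1/700$, we get $0.82I\preceq W\preceq1.22I$. By Lemma 1, every stationary point is a nondegenerate local minimum.

By Lemma 3, each sublevel set contains finitely many stationary points, and every gradient flow trajectory converges to one of them. Their basins of attraction are open, disjoint and cover the connected set $\mathcal S$. Hence there is exactly one stationary point $L^*$, and it is the global minimizer.

Fix a sublevel set and consider the ratios
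$$\frac{\|\nabla\mathcal D(L)\|_F^2}{\mathcal D(L)-\mathcal D(L^*)},\qquad\frac{\mathcal D(L)-\mathcal D(L^*)}{\|L-L^*\|_F^2}.$$
Both are bounded below by some $a>0$: near $L^*$ by nondegeneracy, and elsewhere by compactness. This proves gradient dominance.

The Hessian is bounded on a compact neighborhood of the sublevel set in $\mathcal S$. Hence, for all sufficiently small $\eta>0$, a gradient step of size $\eta$ from any point of the set decreases $\mathcal D$ by at least $\eta\|\nabla\mathcal D\|_F^2/2$. The optimality gap therefore contracts by the factor $1-\eta a/2$, and the second ratio gives linear convergence of the iterates. For $m=1$, the same argument applies to $J=e^{\mathcal D}$. ∎

### F. Proof of Theorem 2

Let $L_1$ be stationary and $L_2$ a global minimizer, with normalized spectra $W_1,W_2$. Put
$$\gamma=\log\frac{J(L_1)}{J(L_2)},\qquad s=e^{-\gamma/2}\frac{p_{L_2}}{p_{L_1}},\qquad t=|s|^2=\frac{W_1}{W_2}.$$
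Then $\gamma=-\langle\log t\rangle$.

Apply Proposition 1 with the largest admissible $q$, so that $q\ge c/\varepsilon$. We obtain $\|W_i\|_2\le2$, and $W_1,W_2\in[0.89,1.12]$ outside a set $Z$ of measure $\mu\le2^{1-q}\le1/2$. Off $Z$, we have $t\in[0.79,1.26]$.

*Step 1: the exceptional set.* The function $\log t+\gamma$ is a sum of at most $2n$ terms $\pm\log|1-\lambda z|^2$ with $|\lambda|<1$. Each has $L^2$ norm at most $\pi/\sqrt3$. Since $|\log t|\le1$ on a set of measure at least $1/2$, it follows that $\gamma\le Cn$ and $\|\log t\|_2\le Cn$. Hence
$$\nu:=\mu+\langle1_Z|\log t|\rangle\le Cn\sqrt\mu .$$

*Step 2: its complement.* Off $Z$, Taylor's theorem gives
$$t-1-\log t\le0.81(t-1)^2\le W_2(t-1)^2.$$
Using $W_1=tW_2$, this rearranges to
$$-\log t\le(W_1-1)t+(W_2-2W_1+1).$$
The last bracket has mean zero and bounded $L^2$ norm, so its integral over $Z^c$ is $O(\sqrt\mu)$. Therefore
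$$\gamma\le\nu+C\sqrt\nu+\langle(W_1-1)\,t\,1_{Z^c}\rangle. \tag{5}$$

*Step 3: a test function.* Let
$$\hat{\mathcal K}=\mathbb C+\mathcal K=\{v/p_{L_1}:\deg v\le n\},$$
with $\mathcal K$ taken at $L_1$. This space contains $s$ and is invariant under the backward shift. It is therefore invariant under $u\mapsto\Pi_{\ge0}(\bar Fu)$ for every $F\in H^\infty$. Taking $F=u$ shows that $\Pi_{\ge0}|u|^2\in\hat{\mathcal K}$ whenever $u\in\hat{\mathcal K}$. By stationarity, the real function $W_1-1$ is orthogonal to $\hat{\mathcal K}$, and so
$$\langle(W_1-1)|u|^2\rangle=0\qquad\text{for all }u\in\hat{\mathcal K}. \tag{6}$$

Let $F$ be the outer function with $\log|F|=-1_Z\log^+|s|$ and $F(0)>0$. Then $|F|\le1$ and $F(0)\ge e^{-\nu/2}$. Hence $\|F-1\|_2^2\le\nu$ and $\|F-1\|_4^4\le4\nu$.

Since $|Fs|\le1$ on $Z$ and $|s|\le2$ off $Z$, both $Fs$ and $\bar Fs$ are within $C\nu^{1/4}$ of $s1_{Z^c}$ in $L^4$. By the $L^4$ boundedness of $\Pi_{\ge0}$, so is
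$$u=\Pi_{\ge0}(\bar Fs)=Fs+\Pi_{\ge0}(\bar Fs-Fs)\in\hat{\mathcal K}.$$
Thus $\big\||u|^2-t1_{Z^c}\big\|_2\le C(\nu^{1/4}+\nu^{1/2})$. Combining this with (5) and (6) gives
$$\gamma\le C(\nu+\nu^{1/4})\le Cn2^{-q/8}\le ne^{-c/\varepsilon}$$
for $\varepsilon\le\varepsilon_0$. ∎

### G. Proof of Theorem 3

We first construct a positive function that has mean one and a small conjugate function, but is extremely small on a short arc.

**Lemma 4.** *For sufficiently small $\sigma>0$ and every integer $N\ge e^{C/\sigma}$, there are positive even trigonometric polynomials $P,M$ of degree at most $N$ such that $g=1/P$ satisfies*
$$\langle g\rangle=1,\qquad g\le2,\qquad\tilde g=O(\sigma),\qquad M=1+g^2+O(\sigma),\qquad\langle\log P\rangle\ge Ne^{-C/\sigma}.$$

*Proof.* Let $r=e^{-1/\sigma}$ and $u=\tan(\theta/2)$, and define
$$g_0=\sigma\int_r^1 1_{\{|u|>t\}}\frac{dt}t=\min\{1,\ \sigma\log^+(|u|/r)\}.$$
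This function is $(1/r)$-Lipschitz, vanishes for $|\theta|\le r$, and has mean $1-O(\sigma)$. The conjugate of $1_{\{|u|>t\}}$ has modulus $\frac1\pi\log\big|\frac{|u|+t}{|u|-t}\big|$. Therefore
$$|\tilde g_0|\le\frac\sigma\pi\int_0^\infty\log\Big|\frac{1+t}{1-t}\Big|\frac{dt}t=\frac{\pi\sigma}2 .$$

Put $\eta=N^{-1/4}$. By Jackson's theorem, some even trigonometric polynomial $P_0$ of degree at most $N$ approximates $1/(g_0+\eta)$ within $C/(Nr\eta^2)\le\eta$. Then $P_0\ge1/2$ and $1/P_0=g_0+O(\eta)$. Define
$$U=1+\tfrac14\big(\cos\theta-\cos(r/2)\big),\qquad P_1=P_0+U^N .$$
For $|\theta|\ge r$, we have $0<U^N\le e^{-cr^2N}\le\eta$. For $|\theta|\le r$, we have $0<1/P_1\le1/P_0=O(\eta)$. Hence $v=1/P_1-g_0$ is $O(\eta)$ everywhere.

Bernstein's inequality gives $|P_0'|\le CN/\eta$, and also $|(U^N)'|\le NP_1$. Thus $v$ is $CN^2$-Lipschitz, and the singular integral formula for $\tilde v$ yields
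$$|\tilde v|\le C\int_0^\pi\min\{N^2t,\eta\}\frac{dt}t\le C\eta\log N\le\sigma .$$

Set $P=\langle1/P_1\rangle P_1$, noting that $\langle1/P_1\rangle=1+O(\sigma)$. Then $\langle g\rangle=1$, $g=g_0+O(\sigma)$ and $\tilde g=O(\sigma)$. Moreover, $P\ge1/4$ everywhere and $P\ge\frac12e^{cr^2N}$ for $|\theta|\le r/4$. Hence
$$\langle\log P\rangle\ge cr^3N-\log4\ge Ne^{-C/\sigma}.$$
Finally, let $M$ be an even Jackson approximation of degree $N$ to $1+g_0^2$. Its error is at most $C/(Nr)\le\sigma$. ∎

We now prove the theorem. Apply Lemma 4 with $N=\lfloor(n-1)/3\rfloor$ and with $\sigma$ a sufficiently small absolute multiple of $\varepsilon$.

*Step 1: the gain.* Put
$$\gamma=\tilde g,\qquad G=g+i\gamma,\qquad\alpha=1+G,\qquad\beta=1-G.$$
The function $G$ extends analytically to the closed disc, with $G(0)=1$. By the maximum principle, it takes values in the rectangle $\mathcal R=[0,2]+i[-\frac12,\frac12]$, on which $1+G^2$ is bounded away from zero. On the circle, $|\alpha|^2-|\beta|^2=4g$.

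By the Fejér–Riesz theorem, $P=|\mu_1|^2$ and $M/8=|\mu_2|^2$ for real polynomials $\mu_1,\mu_2$ of degree at most $N$ with no zeros in the closed disc. The analytic function $G\mu_1=2/\bar\mu_1-\bar G\mu_1$ has no Fourier modes above $N$, so it is a polynomial of degree at most $N$. Let $\mu=\mu_1^2\mu_2$. Then $\mu$, $\mu G$ and $\mu G^2$ are real polynomials of degree at most $3N<n$.

Define, on the circle,
$$p=\mu\alpha-z^n\overline{\mu\beta}.$$
This is a real polynomial of degree at most $n$ with $p(0)=2\mu(0)$. Since $|\beta|<|\alpha|$, Rouché's theorem shows that it has no zeros in the closed disc. Let $L\in\mathcal S$ be the gain with $p_L=p/p(0)$, so that $B=z^n\bar p/p$. Direct substitution gives
$$s:=\frac{\alpha B+\beta}2=\frac{(G+\bar G)\,z^n\bar\mu}{p}.$$

The functions $z^n\overline{\mu G^j}$, $j=0,1,2$, are polynomials vanishing at the origin. Hence both $s$ and $\bar Gs$ belong to $zH^\infty$. We also have
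$$|p|^2|s|^2=M/2,\qquad g\le4|s|,\qquad|s|^2=g+\operatorname{Re}(\bar\beta s). \tag{7}$$
These follow, respectively, from $|\mu|^2=MP^2/8$, from $|p|\le2|\mu\alpha|$, and from $|2s-\beta|=|\alpha|$.

*Step 2: the certificate.* Let $\kappa=C_0\sigma$, where $C_0$ is a large absolute constant, and define
$$E_1=\frac{\alpha\beta}{1+G^2}+\frac{2\alpha(\bar G-G)s}{(1+G^2)^2}-\frac{\kappa\beta^2}4,\qquad E_2=-\frac{\kappa\alpha(\beta+2s)}4 .$$
Both lie in $zH^\infty$, because $\beta$, $s$ and $\bar Gs$ do. For $\kappa\le1/2$, we have on the circle
$$E_1=\frac{1-g^2}{1+g^2}-\frac\kappa4(1-g)^2+O(\sigma),$$
with an implied constant independent of $C_0$.

The main term has modulus at most $1-\kappa/16$ when $g\le1/2$, and at most $3/5+\kappa/4$ when $1/2\le g\le2$. Fixing $C_0$ large and then taking $\sigma$ small gives $\|E_1\|_\infty<1$.

*Step 3: a relative estimate.* Let $w=1+\operatorname{Re}(BE_1+B^2E_2)$. We claim that
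$$w=\frac{2|s|^2}{1+g^2}\,\big(1+O(\sigma)\big). \tag{8}$$
Substituting $\alpha B=2s-\beta$ and $\bar G-G=-2i\gamma$ gives the identity
$$1+BE_1+B^2E_2=\frac{2G}{1+G^2}+ks-\Big(\kappa+\frac{8i\gamma}{(1+G^2)^2}\Big)s^2,$$
where
$$k=\frac{2\beta\,(1+G^2+2i\gamma)}{(1+G^2)^2}.$$
The real part of the first term is $\lambda g$, where $\lambda=2(1+|G|^2)/|1+G^2|^2$.

Regard $k-\lambda\bar\beta$ as a smooth function of $g+i\gamma\in\mathcal R$. It vanishes on both axes:

- If $\gamma=0$, both $k$ and $\lambda\bar\beta$ equal $2(1-g)/(1+g^2)$.
- If $g=0$, then $\bar G=-G$, and both equal $2(1-G)(1+G)^2/(1+G^2)^2$.

Therefore $k-\lambda\bar\beta=O(g|\gamma|)$, which is $O(\sigma|s|)$ by (7). Using the last identity in (7), we obtain
$$w=\lambda\big(g+\operatorname{Re}(\bar\beta s)\big)+O(\sigma|s|^2)=\big(\lambda+O(\sigma)\big)|s|^2 .$$
Since $\lambda=2/(1+g^2)+O(\sigma)$, this proves (8).

*Step 4: the noise.* Define $\Phi=|p|^2w$, which is an even rational function on the circle. By (7), (8) and Lemma 4,
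$$\Phi=\frac M{1+g^2}\big(1+O(\sigma)\big)=1+O(\sigma).$$
By the choice of $\sigma$, the noise with density $\Omega=\Phi\,\Omega_0$ is $\varepsilon$-white.

Since $f_0=1$ and $\langle w\rangle=1$, formula (2) gives $J(L)=p(0)^2$ and $W=w$. By Lemma 2, $L$ is a nondegenerate local minimum.

Finally, Jensen's formula gives
$$J(L)=4\mu(0)^2=\tfrac12\exp\langle\log(MP^2)\rangle\ge\tfrac14\exp\big(2Ne^{-C/\sigma}\big),$$
whereas $J(0)=\langle\Phi\rangle\le2$. The theorem follows after enlarging $C$. ∎

### H. Proof of Proposition 2

For small $\eta>0$, take $Q=\frac12\eta^6I$ and $R=1-\eta^3$, and put $t=2\cos\theta$. By (2),
$$f_0=(1-\eta^3)t^2+\eta^6=|p_\circ|^2,\qquad p_\circ=1+(1-\eta^3)z^2 .$$
Hence $p_{L_\circ}=p_\circ$ and $\delta\ge\eta^3/2$. The distribution of $t$ is symmetric and has a smooth positive density on $[-1,1]$.

Take $\Omega=(1+\phi)\Omega_0$, where
$$\phi=\varepsilon\operatorname{sign}(t)\big(1_{\{\eta\le|t|\le1\}}-b\,1_{\{\eta^3\le|t|<\eta\}}\big)$$
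and $b$ is chosen so that $\langle\phi\,t/f_0\rangle=0$. As $\eta\to0$, we have $b\sim\log(1/\eta)/\log(1/\eta^2)=1/2$. Thus $|\phi|\le\varepsilon$ for small $\eta$.

Since $\phi$ is odd in $t$, we have $\langle\phi\,v(t)/f_0\rangle=0$ for every polynomial $v$ of degree at most two. In particular, $J(L_\circ)=1$ and $W=1+\phi$ at $L_\circ$. For real $\Delta$, the function $\operatorname{Re}(\Psi_{L_\circ}\Delta)$ has the form $v(t)/f_0$, so $L_\circ$ is stationary. By Lemma 1, it is a nondegenerate local minimum when $\varepsilon\le1/4$.

Now consider the stabilizing gain with $p_L=1+\eta z+(1-\eta)z^2$. Then
$$|p_L|^2=(1-\eta)t^2+\eta(2-\eta)t+2\eta^2,$$
which lies between $c(t^2+\eta^2)$ and $C(t^2+\eta^2)$. For $w(t)=f_0/|p_L|^2$, we have
$$\langle w\rangle=1+\Big\langle\frac{|p_\circ-p_L|^2}{|p_L|^2}\Big\rangle\le1+C\eta .$$
Moreover, $w(t)-w(-t)\le-c\eta/t$ for $\eta\le t\le1$, and $w\le C$ for $|t|\le\eta$. Therefore
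$$J(L)=\langle(1+\phi)w\rangle\le1+C\eta-c\,\varepsilon\eta\log(1/\eta).$$
Choosing $\eta=e^{-C_1/\varepsilon}$ with a large absolute constant $C_1$ gives $J(L)\le1-\eta$, which proves the claim. ∎

### I. Proof of Theorem 4

The lower bound on $\varepsilon^\star$ follows from Theorem 1, and the upper bound on $\Gamma$ from Theorem 2. Let $C$ be a constant for which both Theorem 3 and Proposition 2 hold.

To bound $\varepsilon^\star$ from above, put $\varepsilon=2C/\log(n/\delta)$. If $\varepsilon>\varepsilon_0$, then $\log(n/\delta)$ is bounded, and the trivial bound $\varepsilon^\star\le1$ suffices. Otherwise, either $n\ge e^{C/\varepsilon}$ or $\delta\le e^{-C/\varepsilon}$. In the first case Theorem 3, and in the second Proposition 2, supplies an admissible system with a non-global local minimum. Hence $\varepsilon^\star\le\varepsilon$.

To bound $\Gamma$ from below, use Theorem 3 when $n\ge e^{C/\varepsilon}$. For smaller $n$, Proposition 2 gives $\Gamma\ge e^{-C/\varepsilon}\ge ne^{-2C/\varepsilon}$. ∎

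### J. Proof of Proposition 3

Take $A=0$, $H=I_2$, $\eta=\varepsilon/4$ and $Q=R=\frac12D^2$, where $D=\operatorname{diag}(1,\eta)$. Then $L_\circ=0$ and $\delta=1$. Let $\xi$ and $\omega$ be uncorrelated, each with spectral density
$$\frac12D\begin{pmatrix}1&\varepsilon\cos2\theta\\\varepsilon\cos2\theta&1\end{pmatrix}D .$$
This noise is $\varepsilon$-white. Since $\Psi_0=zI$, identity (1) gives
$$J(\Delta)=J(0)+\operatorname{tr}(\Delta D^2\Delta^\top)+\varepsilon\eta\big[(\Delta^2)_{12}+(\Delta^2)_{21}\big]+O(\|\Delta\|^3).$$
Thus $0$ is stationary. In the direction $\Delta=\left(\begin{smallmatrix}0&-1\\0&1\end{smallmatrix}\right)$, the quadratic term equals $2\eta^2-\varepsilon\eta<0$, so $0$ is not a local minimum. ∎
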